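# Transfer Entropy Error Bounds via Randomized Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection for time series needs a guarantee on the accuracy lost when features are discarded. Bonetti, Metelli, and Restelli showed that, for a target bounded by $B$, the best mean squared error grows by at most $2B^2$ times the conditional transfer entropy of the discarded features. The existing proofs pass through Pinsker's inequality, or through the Donsker–Varadhan formula and Hoeffding's lemma. We give a proof that uses none of these results. The target is rounded to one random sign, which preserves the excess error and cannot increase the transfer entropy. For a sign, the bound is one application of Jensen's inequality. The same argument gives the classification bound and the optimal nonlinear form of the regression bound.

## 1 Introduction

*Transfer entropy* (TE, Schreiber 2000) measures what the past of one time series reveals about the present of another, beyond what the second series' own past reveals. Bonetti, Metelli, and Restelli (2023) use it as a score for *causal feature selection*. Their main result, Theorem 1 of their paper, bounds the regression error of any subset of features in terms of the conditional TE of the features left out. The regression guarantees of their algorithms all rest on it.

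Their proof fixes a value of the past, compares two conditional distributions of the target, and then averages. However, the excess error depends on these distributions only through their means. A random sign can carry the same means, up to scale, and the entropy of a sign is an explicit function of its mean. No comparison of distributions is then needed.

**Contributions.** Section 2 reviews the known proofs, and Section 3 fixes the notation. Section 4 proves the regression bound, with the original constant and no additional hypothesis, and compares the argument with the earlier ones. It then derives the classification bound, a sharp refinement, and the guarantees of the two selection algorithms. Appendix A contains the secondary proofs.

## 2 Related Works

**Conditional Means and Information.** The regression bound is a form of *Tao's inequality*. Tao (2006) bounded the $L^1$ distance between nested conditional expectations in terms of conditional mutual information, and Ahlswede (2007) found the best constant. The squared form appears in Wu and Verdú (2012, Theorem 10) and Polyanskiy and Wu (2025, Corollary 7.11). Other losses are treated by Xu and Raginsky (2022) and Györfi, Linder, and Walk (2023).

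**Existing Proofs.** The shortest proofs we know follow two routes. The first bounds a difference of means by a total variation distance and invokes Pinsker's inequality. This is the route of Beraha et al. (2019), which Bonetti et al. adapt to time series. The second inserts a test function into the Donsker–Varadhan formula and controls its exponential moment by Hoeffding's lemma. Khribch and Chérief-Abdellatif (2026, Lemma 1) give a recent concise version, which covers all sub-Gaussian vectors.

**Binary Variables and Rounding.** Both of our ingredients are classical. Entropy and squared error of a *binary* variable are compared by Wyner (1975), Ordentlich and Shayevitz (2015), and Painsky and Wornell (2018). For binary-input symmetric channels, inequality (4) below also follows from the moment expansion in Kumar et al. (2014, Propositions 6 and 7), and we borrow that expansion for Theorem 3. Unbiased rounding to the endpoints of an interval underlies the lemma of Hoeffding (1963), and Agrawal and Goyal (2012) use it to reduce bounded rewards to binary ones. Our contribution is to combine these ingredients into a proof for every bounded target. We are not aware of an earlier proof of this form.

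## 3 Preliminaries

**Time Series.** Let $Y$ be the target series and $X_1,\dots,X_D$ the feature series. Fix a time $t$ and lags $L,M\ge 0$. Throughout, $\bar A\subseteq[D]$ indexes the retained features and $A=[D]\setminus\bar A$ the discarded ones. The full and the reduced inputs are

$$W=(X^{t-1:t-L},\,Y_{t-1:t-M}),\qquad Z=(X_{\bar A}^{t-1:t-L},\,Y_{t-1:t-M}).$$

We abbreviate $X_A^{t-1:t-L}$ to $X_A$, so that $W=(X_A,Z)$. Predictors are measurable functions. We need no densities, stationarity, or causal assumptions.

**Information Theory.** Logarithms are natural. The conditional TE is the conditional mutual information

$$TE_{X_A\to Y|X_{\bar A}}=I(Y_t;X_A\mid Z)\in[0,\infty].$$

A *sign* is a random variable $S\in\{-1,1\}$. A sign with mean $u$ has entropy

$$h(u)=-\tfrac{1+u}{2}\log\tfrac{1+u}{2}-\tfrac{1-u}{2}\log\tfrac{1-u}{2},$$

which is continuous on $[-1,1]$. Hence, with $U=\mathbb E[S|W]$ and $V=\mathbb E[S|Z]$,

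$$I(S;X_A\mid Z)=H(S|Z)-H(S|W)=\mathbb E[h(V)]-\mathbb E[h(U)].\tag{1}$$

If $S$ is generated from $Y_t$ and independent randomness, then $I(S;X_A\mid Y_t,Z)=0$. The chain rule and nonnegativity of information then give *data processing*:

$$I(S;X_A\mid Z)\le I(S,Y_t;X_A\mid Z)=I(Y_t;X_A\mid Z).\tag{2}$$

Appendix A also checks this step directly from $\log x\le x-1$.

## 4 Randomized Rounding for Causal Feature Selection

We first prove the error bounds for an arbitrary subset of features (Section 4.1), and then apply them to greedy selection (Section 4.2).

### 4.1 Regression and Classification Error Bounds

Let $R_{\bar A}=\inf_g\mathbb E[(Y_t-g(Z))^2]$ be the best error with the retained features. Let $\sigma^2=\mathbb E[(Y_t-\mathbb E[Y_t|W])^2]$ be the best error with all features.

**Theorem 1** (Bonetti et al. 2023, Theorem 1). *If $|Y_t|\le B$, then*

$$R_{\bar A}\le\sigma^2+2B^2\cdot TE_{X_A\to Y|X_{\bar A}}.$$

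*Proof.* We may assume $B>0$. Round $Y_t$ to a sign $S$ with $\mathbb P(S=1\mid Y_t,W)=(1+Y_t/B)/2$. By the tower property,

$$U=\mathbb E[S|W]=\mathbb E[Y_t|W]/B,\qquad V=\mathbb E[S|Z]=\mathbb E[Y_t|Z]/B.$$

Conditional expectation is an orthogonal projection, so $\sigma^2=\mathbb E[Y_t^2]-B^2\mathbb E[U^2]$ and $R_{\bar A}=\mathbb E[Y_t^2]-B^2\mathbb E[V^2]$. Thus

$$R_{\bar A}-\sigma^2=B^2\,\mathbb E[U^2-V^2].\tag{3}$$

Since $h''(u)=-1/(1-u^2)\le-1$, the function $h(u)+u^2/2$ is concave. As $V=\mathbb E[U|Z]$, Jensen's inequality gives $\mathbb E[h(U)+U^2/2]\le\mathbb E[h(V)+V^2/2]$. Rearranging, and using (1) and (2),

$$\tfrac12\,\mathbb E[U^2-V^2]\;\le\;\mathbb E[h(V)-h(U)]\;=\;I(S;X_A\mid Z)\;\le\;TE_{X_A\to Y|X_{\bar A}}.\tag{4}$$

Together, (3) and (4) prove the claim. $\square$

Intuitively, among targets in $[-B,B]$ with given conditional means, the one supported on $\{-B,B\}$ has the smallest TE. It is therefore the only case that has to be checked.

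**Remark 1** (About the comparison with earlier proofs). All three routes use the projection identity (3). Once the cited inequalities are replaced by their usual proofs, the remaining steps are as follows.

| Step | Pinsker route | Variational route | This proof |
|---|---|---|---|
| Link between error and information | Write TE as an average divergence, bound each gap of means by $B\int\lvert p-q\rvert$, and express that integral through the event $\{p>q\}$ | Prove the Donsker–Varadhan inequality, choose a test function, and evaluate it under two laws | Formula (1) |
| Reduction to two points | Data processing onto that event, which changes with the past | Chord bound for the exponential | Data processing onto one fixed sign |
| Calculus | Binary Pinsker inequality | Taylor bound for a log-moment generating function | $h''\le-1$ and Jensen |

The curvature estimate behind the last row is essentially the same in all three cases. The saving is in the first row. When the reduction to two points is done at the outset, both the error and the information are averages of explicit functions of $U$ and $V$, and no intermediate quantity is needed to connect them.

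Inequality (4) holds for *every* sign generated from $Y_t$ and independent randomness, with $U=\mathbb E[S|W]$ and $V=\mathbb E[S|Z]$. This also settles classification.

**Theorem 2** (Bonetti et al. 2023, Theorem 2). *Let $Y_t$ take values in a finite or countable set $\mathcal Y$, and let $\epsilon$ be the Bayes error given $W$. Then*

$$\inf_g\mathbb P(Y_t\ne g(Z))\le\epsilon+\sqrt{2\cdot TE_{X_A\to Y|X_{\bar A}}}.$$

*Proof.* Put $d_y=\mathbb P(Y_t=y|W)-\mathbb P(Y_t=y|Z)$. Fix $\xi\in\{-1,1\}^{\mathcal Y}$ and take $S=\xi_{Y_t}$, so that $U-V=\sum_y\xi_yd_y$. Since $\mathbb E[(U-V)^2]=\mathbb E[U^2-V^2]$, inequality (4) gives

$$\mathbb E\Big[\Big(\sum_y\xi_yd_y\Big)^2\Big]\le 2\cdot TE_{X_A\to Y|X_{\bar A}}.$$

Average over independent fair signs $\xi_y$, which is legitimate because $\sum_y|d_y|\le2$. The cross terms vanish, and the left side becomes $\mathbb E[\sum_yd_y^2]$. The difference of the two Bayes errors is

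$$\mathbb E\Big[\max_y\mathbb P(Y_t=y|W)-\max_y\mathbb P(Y_t=y|Z)\Big]\le\mathbb E\Big[\max_y|d_y|\Big]\le\Big(\mathbb E\Big[\sum_yd_y^2\Big]\Big)^{1/2}.\qquad\square$$

The proof of Theorem 1 keeps only the quadratic part of $h$. Keeping all of it gives the least TE compatible with a given excess error. Write $\varphi(u)=\log2-h(u)$, and note that $\varphi(u)\ge u^2/2$.

**Theorem 3.** *If $|Y_t|\le B$ with $B>0$, then*

$$\varphi\left(\frac{\sqrt{R_{\bar A}-\sigma^2}}{B}\right)\le TE_{X_A\to Y|X_{\bar A}}.$$

*For every value of $R_{\bar A}-\sigma^2$ in $[0,B^2]$, some stationary process attains equality.*

The proof is in Appendix A. For a fair binary target and trivial $Z$, this is an inequality of Wyner (1975), as restated by Ordentlich and Shayevitz (2015, Remark 2). Since $\varphi(u)\sim u^2/2$ near zero, Theorem 3 also recovers the known optimality of the constant $2B^2$.

**Remark 2** (About averaging). Theorem 3 has no pointwise counterpart. Two signs with means $1/2$ and $-1/2$ have a gap of means equal to $1$, but their Kullback–Leibler divergence is $\frac12\log3<\log2=\varphi(1)$. The refinement relies on the relation $V=\mathbb E[U|Z]$, which the pointwise step of the Pinsker route does not use.

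### 4.2 Algorithms

The guarantees in Theorems 3 and 4 of Bonetti et al. follow from the bounds above by their chain rule argument, which we recall.

**Backward Approach.** Start from all features and repeatedly remove the one whose conditional TE, given the other remaining features, is smallest. Stop before the sum of these scores would exceed $\delta/(2B^2)$, or $\delta^2/2$ in classification. By the chain rule, the scores of the removed features sum to $TE_{X_A\to Y|X_{\bar A}}$. Theorems 1 and 2 therefore bound the final errors by $\sigma^2+\delta$ and $\epsilon+\delta$.

**Forward Approach.** Start from no features and repeatedly add the one whose conditional TE, given those already chosen, is largest. Suppose that the sum of the scores reaches $\Delta/(2B^2)$, or $\Delta^2/2$ in classification. By the chain rule, this sum is $TE_{X_{\bar A}\to Y}$, and

$$TE_{X\to Y}=TE_{X_{\bar A}\to Y}+TE_{X_A\to Y|X_{\bar A}}.$$

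The final errors are thus at most $\sigma^2+2B^2\cdot TE_{X\to Y}-\Delta$ and $\epsilon+\sqrt{2\cdot TE_{X\to Y}-\Delta^2}$.

**Remark 3** (About the stopping rule). Our backward rule follows the prose description of Bonetti et al. Their pseudo-code also performs the removal that crosses the threshold, and that removal must be omitted. For example, with one i.i.d. fair sign feature, $L=1$, and $Y_t=X_1^{t-1}$, it would raise the error from $0$ to $1$, however small $\delta$ is.

**Remark 4** (About estimated scores). If each of the $K$ accumulated scores is estimated within $\gamma$, their sum is accurate within $K\gamma$. Both regression guarantees then hold with an extra term $2B^2K\gamma$. Theorem 5 of Bonetti et al. takes $\gamma$ from a concentration bound of Singh and Póczos (2014). That statistical input is separate from the error bounds, and we do not reprove it.

## 5 Conclusions and Future Developments

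The regression bound behind TE feature selection follows from rounding the target to a sign and applying Jensen's inequality to $h(u)+u^2/2$. The same reduction gives the classification bound and the least TE compatible with each excess regression error. A natural next question is the corresponding sharp curve for vector-valued targets, where a single sign no longer carries the conditional mean.

## A Randomized Rounding for Causal Feature Selection: additional proofs and results

*Proof of Theorem 3.* Integrating $\varphi''(u)=\sum_{k\ge0}u^{2k}$ twice from zero gives

$$\varphi(u)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)},$$

and monotone convergence extends this to $u=\pm1$. Take $S,U,V$ as in the proof of Theorem 1, and put $C=\mathbb E[U^2|Z]-V^2\ge0$. By (3), $c:=\mathbb E[C]=(R_{\bar A}-\sigma^2)/B^2$, which lies in $[0,1]$. For each $k\ge1$, Jensen's inequality gives

$$\mathbb E[U^{2k}]\ge\mathbb E[(V^2+C)^k]\ge\mathbb E[V^{2k}]+\mathbb E[C^k]\ge\mathbb E[V^{2k}]+c^k.$$

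Sum these inequalities with weights $1/(2k(2k-1))$. All sums are at most $\log 2$, so (1) and (2) yield

$$\varphi(\sqrt c)\le\mathbb E[\varphi(U)-\varphi(V)]=I(S;X_A\mid Z)\le TE_{X_A\to Y|X_{\bar A}}.$$

For equality, take $D=L=1$, $A=\{1\}$, and any $M$. Let $(X_1^t)$ be i.i.d. fair signs, and let $(N_t)$ be an independent i.i.d. sequence of signs with mean $\theta\in[0,1]$. Set $Y_t=BX_1^{t-1}N_t$. Then $S=Y_t/B$, $U=\theta X_1^{t-1}$, and $V=0$. Hence $R_{\bar A}-\sigma^2=B^2\theta^2$, and by (1) the TE equals $\varphi(\theta)$. $\square$

*Direct verification of data processing.* We show that $H(S|Z)-H(S|W)\le I(Y_t;X_A\mid Z)$ without the chain rule, for any sign $S$ generated from $Y_t$ and independent randomness.

Let $P$ be the law of $(W,Y_t)$. Let $Q$ have the same law for $W$, with $Y_t$ drawn from its conditional law given $Z$ alone. We may assume that the information is finite. By definition it then equals $\mathbb E_P[\log r]$, where $r=dP/dQ$.

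Adjoin $S$ to both laws by the same rule. This leaves $r$ unchanged, and $\mathbb E_Q[S|W]=V$. Put

$$\rho=\frac{1+US}{1+VS},$$

with $\rho=0$ where the denominator vanishes. Under $P$, the numerator and denominator are twice the conditional probabilities of the observed sign given $W$ and given $Z$. They are therefore almost surely positive, and $\mathbb E_P[\log\rho]=H(S|Z)-H(S|W)$. Also, $\mathbb E_Q[\rho|W]\le\sum_{s=\pm1}(1+Us)/2=1$. Since $\log x\le x-1$,

$$\mathbb E_P[\log\rho]-\mathbb E_P[\log r]\le\mathbb E_P[\rho/r]-1\le\mathbb E_Q[\rho]-1\le0.\qquad\square$$
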